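\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Roman{section}.\arabic{subsection}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Ep}{\mathbf{E}_{\otimes}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\eps}{\varepsilon}

\title{\textbf{A Short Proof of the Critical Asymmetry for\\
Ising Reconstruction on Regular Trees}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Keywords:} Broadcasting on trees; Asymmetric binary
channel; Kesten--Stigum bound; Posterior variance

\bigskip
\noindent\textbf{\large Abstract}

\smallskip
Consider an asymmetric binary channel with stationary law
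$(\pi_1,\pi_2)$ on the $d$-ary tree. A theorem of Liu and Ning states
that the Kesten--Stigum bound is not tight when $\pi_1\pi_2<1/6$, and
is tight for large $d$ when $\pi_1\pi_2>1/6$. We give short elementary
proofs of both statements. The first is a variance computation for an
explicit estimator. The second rests on one inequality for the
posterior variance, which is preserved as the subtrees of the root are
revealed one by one. No concentration estimate, Gaussian approximation
or machine computation is needed, and the bound on the degree is
explicit.

\section{Introduction}

\subsection{Basic definitions}

Let $\mathbb{T}$ be the infinite tree with root $\rho$ in which each
vertex has $d\geq2$ children. Consider an irreducible channel on
$\{1,2\}$,
\[
\mathbf{M}=\frac12
\begin{pmatrix}
1+\theta-\Delta & 1-\theta+\Delta\\
1-\theta-\Delta & 1+\theta+\Delta
\end{pmatrix},
\qquad |\theta|+|\Delta|\leq1 .
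\]
It has eigenvalues $1$ and $\theta$, and is reversible with respect to
\[
\pi=(\pi_1,\pi_2)=\Big(\frac12-\frac{\Delta}{2(1-\theta)},\
\frac12+\frac{\Delta}{2(1-\theta)}\Big).
\]
Since $M_{ij}=\theta\mathbf{1}_{\{i=j\}}+(1-\theta)\pi_j$, we may use
$(\pi,\theta)$ as parameters. Given $\pi$, we call $\theta<1$
\emph{admissible} if these entries are nonnegative. Every
$\theta\in[0,1)$ is admissible.

The root receives a spin $\sigma_\rho$ with law $\pi$. The children of
a vertex with spin $i$ receive independent spins with law
$M_{i\,\cdot}$, and so on down the tree. We write $\sigma(n)$ for the
spins of generation $n$, and $\sigma^i(n)$ for their conditional law
given $\sigma_\rho=i$.

\begin{definition}
The model has \emph{non-reconstruction} if the total variation distance
$d_{TV}(\sigma^1(n),\sigma^2(n))$ tends to $0$. Otherwise the
reconstruction problem is \emph{solvable}.
\end{definition}

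\subsection{Background}

By the work of Kesten and Stigum~\cite{KS}, the problem is solvable
whenever $d\theta^2>1$. Bleher, Ruiz and Zagrebnov~\cite{BRZ} proved
the converse for the symmetric channel, and Mossel~\cite{Mo} showed
that the converse fails for very asymmetric channels. Borgs, Chayes,
Mossel and Roch~\cite{BCMR} proved it for small asymmetry by merging
subtrees one at a time. For large $d$ their argument reaches
$|\Delta|\approx1/3$.

The critical asymmetry is $|\Delta|/(1-\theta)=1/\sqrt3$, that is,
$\pi_1\pi_2=1/6$. This value appears in the study of the limit
$d\to\infty$ by Caltagirone, Lelarge and Miolane~\cite{CLM}, who
checked the required property of the limiting Gaussian recursion
numerically (their Conjecture~6).

Liu and Ning~\cite{LN} obtained the two theorems below by adapting
Sly's method for the Potts model~\cite{Sly}; an expanded account is
in~\cite{LN2}. They expand the recursion for the magnetization to
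second order, show that the magnetization cannot drop too quickly, and
control the remainders by concentration estimates. The expansion is
useful only near zero. To get there when proving non-reconstruction,
they use a central limit theorem and an inequality for a Gaussian
integral, for which~\cite{LN} refers to Mathematica.

\subsection{Main results}

We reprove both main theorems of~\cite{LN}. In view of~\cite{KS}, only
the range $d\theta^2\leq1$ is in question. Both signs of $\theta$ are
allowed.

\begin{theorem}\label{thm:rec}
Fix $\pi$ with $\pi_1\pi_2<1/6$, equivalently
$\Delta^2>(1-\theta)^2/3$. For every $d\geq2$ there is $c=c(\pi,d)<1$
such that the reconstruction problem is solvable for all admissible
$\theta$ with $c<d\theta^2\leq1$. Thus the Kesten--Stigum bound is not
tight.
\end{theorem}

\begin{theorem}\label{thm:non}
Fix $\pi$ with $\pi_1\pi_2>1/6$, equivalently
$\Delta^2<(1-\theta)^2/3$, and let
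\[
d>D(\pi):=\Big(\frac{100\,\pi_1\pi_2}{6\pi_1\pi_2-1}\Big)^2 .
\]
Then there is non-reconstruction whenever $d\theta^2\leq1$, equality
included. Thus the Kesten--Stigum bound is tight.
\end{theorem}

\section{Main ideas of the proof}

For Theorem~\ref{thm:rec} we do not analyze the posterior. We add a
quadratic correction to each step of the classical linear estimator.
The resulting estimator is unbiased, and its two conditional variances
obey a closed recursion, so no higher moments arise.

For Theorem~\ref{thm:non} we merge subtrees as in~\cite{BCMR}. The new
ingredient is an induction hypothesis, which bounds the mean square of
the posterior variance. It is preserved by each merge and makes the
second moment of the magnetization strictly subadditive. This works
whether or not the magnetization is small, so a single argument
replaces the two regimes of~\cite{LN}.

\subsection{Notations}

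Let $s_1=\sqrt{\pi_2/\pi_1}$ and $s_2=-\sqrt{\pi_1/\pi_2}$. For a
vertex $u$ put $\xi_u=s_{\sigma_u}$, and abbreviate $\xi=\xi_\rho$.
With $\kappa=s_1+s_2$,
\begin{equation}\label{eq:spin}
\E\xi=0,\qquad \E\xi^2=1,\qquad \xi^2=1+\kappa\xi,\qquad
\kappa^2+4=\frac1{\pi_1\pi_2}.
\end{equation}
So Theorem~\ref{thm:rec} concerns $\kappa^2>2$ and
Theorem~\ref{thm:non} concerns $\kappa^2<2$.

Let $u_1,\dots,u_d$ be the vertices of the first generation, and let
$\sigma_j(n+1)$ be the part of $\sigma(n+1)$ in the subtree of $u_j$.
The formula for $M_{ij}$ and reversibility give
\begin{equation}\label{eq:edge}
\E[\xi_{u_j}\mid\xi]=\theta\xi,\qquad
\E[\xi\mid\xi_{u_j}]=\theta\xi_{u_j}.
\end{equation}

An \emph{observation} is a random variable $O$ with finitely many
values, each of positive probability. Its \emph{magnetization} is
$X=\E[\xi\mid O]$, which has mean zero and lies in $I=[s_2,s_1]$.
By~\eqref{eq:spin}, the posterior variance $\Var(\xi\mid O)$ equals
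$v(X)$, where
\[
v(x)=1+\kappa x-x^2 .
\]
Finally, let $X_n=\E[\xi\mid\sigma(n)]$ and $x_n=\E X_n^2\in[0,1]$.
(The quantity called $x_n$ in~\cite{LN} is $\pi_2$ times ours.)

\subsection{Preparations}

Since $\mathbf{1}_{\{\sigma_\rho=i\}}=\pi_i(1+s_i\xi)$, we have
$\Prob(\sigma_\rho=i\mid O)=\pi_i(1+s_iX)$. By Bayes' rule,
\begin{equation}\label{eq:bayes}
\Prob(O=o\mid\sigma_\rho=i)=\Prob(O=o)\,\big(1+s_iX(o)\big).
\end{equation}

\begin{lemma}\label{lem:equiv}
Non-reconstruction holds if and only if $x_n\to0$.
\end{lemma}

\begin{proof}
By~\eqref{eq:bayes},
$d_{TV}(\sigma^1(n),\sigma^2(n))=\frac12(s_1-s_2)\E|X_n|$, and the
$X_n$ are uniformly bounded.
\end{proof}

\section{Moment recursion}

This section is needed only for Theorem~\ref{thm:non}. Up to
normalization, the identities \eqref{eq:bayes}, \eqref{eq:Y} and
\eqref{eq:merge} are Lemmas 1, 3 and 4 of~\cite{BCMR}.

\subsection{Distributional recursion}

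By the Markov property and~\eqref{eq:edge}, the magnetization of
$\sigma_j(n+1)$ is
\begin{equation}\label{eq:Y}
Y_j=\theta\,\E[\xi_{u_j}\mid\sigma_j(n+1)],
\quad\text{which has the law of }\theta X_n .
\end{equation}

Now let $O,O'$ be observations that are conditionally independent given
$\xi$. Let $X$, $Y$ and $Z$ be the magnetizations of $O$, $O'$ and
$(O,O')$. We call $Z$ the \emph{merge} of $X$ and $Y$.
By~\eqref{eq:bayes}, the law of $(O,O')$ given $\sigma_\rho=i$ has
density
\[
(1+s_iX)(1+s_iY)=1+XY+s_i(X+Y+\kappa XY)
\]
with respect to the product of the laws of $O$ and $O'$. Sum this over
$i$, first with weights $\pi_i$ and then with weights $\pi_is_i$. We
find that the unconditional law of $(O,O')$ has density $1+XY$, and
that
\begin{equation}\label{eq:merge}
Z=\frac{X+Y+\kappa XY}{1+XY}=X+\frac{v(X)\,Y}{1+XY}.
\end{equation}
We write $\Ep$ for expectation under the product law. Under $\Ep$, the
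variables $X$ and $Y$ keep their laws and are independent.

\subsection{Main expansion}

\begin{lemma}\label{lem:taylor}
Suppose that $1+X(o)Y(o')>0$ for all $o,o'$. For every polynomial $g$
there is $\zeta=\zeta(o,o')$ between $X$ and $Z$ such that
\[
\E g(Z)-\E g(X)=\Ep\Big[\frac{g''(\zeta)}2\cdot
\frac{v(X)^2\,Y^2}{1+XY}\Big].
\]
\end{lemma}

\begin{proof}
Write $g(Z)-g(X)=g'(X)(Z-X)+\frac12g''(\zeta)(Z-X)^2$. The first term
has mean zero because $\E[Z\mid O]=X$. In the second,
insert~\eqref{eq:merge} and the density $1+XY$.
\end{proof}

\section{Non-tightness of the Kesten--Stigum bound}

\subsection{A quadratic estimator}

Call a statistic $T$ \emph{unbiased} if $\E[T\mid\xi]=\xi$. Finding
unbiased estimators of bounded variance is a standard route to
reconstruction; see~\cite{MP,MRS}. In the next lemma, $t=0$ gives the
usual linear estimator. The correction is an unbiased estimate of
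$\xi^2-\kappa\xi-1=0$, and we compute its effect on the variance by
Hoeffding's decomposition~\cite{Ho}.

\begin{lemma}\label{lem:est}
Let $\theta\neq0$ and $A,B,t\in\mathbb{R}$. Suppose that $T$ is an
unbiased function of $\sigma(n)$ with $\Var(T\mid\xi)\leq A+B\xi$. Then
there is an unbiased function $T'$ of $\sigma(n+1)$ with
\[
\Var(T'\mid\xi)\leq\Phi(\xi):=
\big(1+t(2\xi-\kappa)\big)^2\frac{W}{d\theta^2}
+\frac{2t^2W^2}{d(d-1)\theta^4},
\]
where $W=A+\theta B\xi+1-\theta^2+\kappa\theta(1-\theta)\xi$.
\end{lemma}

\begin{proof}
Apply $T$ in each subtree and put $S_j=T(\sigma_j(n+1))/\theta$ and
$e_j=S_j-\xi$. Given $\xi$, the $e_j$ are independent, and they have
mean zero by~\eqref{eq:edge}. By \eqref{eq:spin} and~\eqref{eq:edge},
$\Var(\xi_{u_j}\mid\xi)=1+\kappa\theta\xi-\theta^2(1+\kappa\xi)$. So
the law of total variance gives
\[
\theta^2\,\E[e_j^2\mid\xi]\leq
\E[A+B\xi_{u_j}\mid\xi]+\Var(\xi_{u_j}\mid\xi)=W .
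\]
Let $\bar S=\frac1d\sum_jS_j$ and define
\[
T'=\bar S+t\bigg(\binom d2^{-1}\sum_{i<j}S_iS_j-\kappa\bar S-1\bigg).
\]
Substituting $S_j=\xi+e_j$ and using $\xi^2=1+\kappa\xi$, we get
\[
T'-\xi=\frac{1+t(2\xi-\kappa)}{d}\sum_je_j
+t\binom d2^{-1}\sum_{i<j}e_ie_j .
\]
Given $\xi$, the variables $e_j$ and $e_ie_j$ $(i<j)$ are centered and
pairwise uncorrelated, with variances at most $W/\theta^2$ and
$W^2/\theta^4$ respectively. Both claims follow.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rec}}

Here $\kappa^2>2$. We look for $A,B,t$ such that
\begin{equation}\label{eq:super}
A+B\xi>0\quad\text{and}\quad\Phi(\xi)<A+B\xi
\qquad\text{for }\xi\in\{s_1,s_2\}.
\end{equation}
These algebraic conditions make sense whether or not $\theta$ is
admissible. First let $\theta$ be one of $\pm d^{-1/2}$, so that
$d\theta^2=1$ and $d(d-1)\theta^4=1-\theta^2$. Take
\[
B=\kappa(2+3\theta),\qquad t=\frac{\kappa(1-\theta^2)}{2A}.
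\]
Then $W-(A+B\xi)=(1-\theta^2)(1-2\kappa\xi)$. As $A\to\infty$ we have
$t\to0$ and $tW\to\kappa(1-\theta^2)/2$, and therefore
\[
\Phi(\xi)-(A+B\xi)\ \longrightarrow\
(1-\theta^2)\Big[1-2\kappa\xi+\kappa(2\xi-\kappa)+\frac{\kappa^2}2\Big]
=(1-\theta^2)\Big(1-\frac{\kappa^2}2\Big)<0 .
\]
So \eqref{eq:super} holds for some large $A$. Now keep $A,B,t$ fixed.
By continuity, \eqref{eq:super} still holds for all $\theta$ near the
chosen value $\pm d^{-1/2}$. (It also survives a small change of $\pi$,
so one could equally hold $\Delta$ fixed while varying $\theta$.)

Let $\theta$ be such a value, and admissible. Start from $T_0=\xi$,
whose conditional variance is zero. By Lemma~\ref{lem:est}
and~\eqref{eq:super}, for every $n$ there is an unbiased function $T_n$
of $\sigma(n)$ with $\Var(T_n\mid\xi)\leq A+B\xi$. Hence
$\E T_n^2\leq1+A$, and
\[
1=\E[\xi T_n]=\E[X_nT_n]\leq\sqrt{x_n(1+A)} .
\]
By Lemma~\ref{lem:equiv}, the reconstruction problem is solvable. \qed

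\section{High degree discussion}

\subsection{An inequality preserved by merging}

Assume now that $\kappa^2<2$, and put
\[
\eps=\frac{2-\kappa^2}{50}\in\Big(0,\frac1{25}\Big],\qquad
f(x)=v(x)^2+7\eps x^2 .
\]
From $(v')^2=\kappa^2+4-4v$ and $v''=-2$ we obtain
\begin{equation}\label{eq:key}
\tfrac12(v^2)''=\kappa^2+4-6v=6(1-v)-50\eps .
\end{equation}
This identity is the source of the constant $1/6$. The endpoints of $I$
are $(\kappa\pm\sqrt{\kappa^2+4})/2$, and $x\mapsto\kappa-x$ maps $I$
to itself. So for $x\in I$,
\begin{equation}\label{eq:bounds}
|x|\leq2,\qquad|\kappa-x|\leq2,\qquad0\leq v(x)\leq\tfrac32,\qquad
|v'(x)|\leq\tfrac52 .
\end{equation}

The choice of $f$ is suggested by Lemma~\ref{lem:taylor}: merging with
a small $Y$ raises $\E X^2$ by about $\E v(X)^2\,\E Y^2$, so we want to
keep $\E v(X)^2$ below $1$. In the Gaussian channel, the analogues of
that lemma for $g=x^2$ and $g=v^2$ are the formulas of Guo, Wu, Shamai
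and Verd\'u~\cite{GWSV} for the first two derivatives of the minimum
mean-square error. We do not use those formulas.

\begin{lemma}\label{lem:main}
Let $Z$ be the merge of $X$ and $Y$. If $\E f(X)\leq1$ and
$|Y|\leq\eps$, then
\[
\E f(Z)\leq1\qquad\text{and}\qquad
\E Z^2\leq\E X^2+\E Y^2-\eps\,\E X^2\,\E Y^2 .
\]
\end{lemma}

\begin{proof}
Write $V=v(X)$ and $b=\E Y^2$. By \eqref{eq:bounds}
and~\eqref{eq:merge},
\[
|XY|\leq2\eps,\qquad1+XY\geq\tfrac9{10},\qquad|Z-X|\leq\tfrac53\eps .
\]

\emph{First inequality.} For $\zeta$ between $X$ and $Z$ we have
$6|v(\zeta)-V|\leq6\cdot\frac52\cdot\frac53\eps=25\eps$. Also
$|6(1-V)XY|\leq12\eps$. Hence, by~\eqref{eq:key},
\[
\tfrac12f''(\zeta)=6\big(1-v(\zeta)\big)-43\eps
\leq6(1-V)-18\eps\leq6(1-V)(1+XY).
\]
Lemma~\ref{lem:taylor} with $g=f$, followed by $V(1-V)^2\geq0$, gives
\[
\E f(Z)-\E f(X)\leq6b\,\E[V^2(1-V)]\leq6b\,\E[V(1-V)] .
\]
Since $\E V=1-\E X^2$ and $7\eps\leq1$, we have
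$\E[V(1-V)]\leq1-\E f(X)$. As $6b\leq6\eps^2<1$, it follows that
\[
1-\E f(Z)\geq(1-6b)\big(1-\E f(X)\big)\geq0 .
\]

\emph{Second inequality.} Let $H=V^2/(1+XY)$. Since $V-1=X(\kappa-X)$,
\[
|H-1|=|X|\,\frac{|(\kappa-X)(1+V)-Y|}{1+XY}
\leq\tfrac{10}9(5+\eps)|X|\leq6|X| .
\]
Therefore
\[
H=V^2-XY-XY(H-1)\leq V^2-XY+6\eps X^2=f(X)-XY-\eps X^2 .
\]
Now use Lemma~\ref{lem:taylor} with $g(x)=x^2$, together with $\E X=0$
and $\E f(X)\leq1$:
\[
\E Z^2-\E X^2=\Ep[HY^2]\leq b\,(1-\eps\,\E X^2). \qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:non}}

By~\eqref{eq:spin}, $D(\pi)=4/\eps^2$. Fix $n$. Since $d\theta^2\leq1$,
the magnetizations in~\eqref{eq:Y} satisfy
\[
|Y_j|\leq2|\theta|\leq2d^{-1/2}\leq\eps,\qquad\E Y_j^2=\theta^2x_n .
\]
For $0\leq j\leq d$, let $Z_j$ be the magnetization of
$(\sigma_1(n+1),\dots,\sigma_j(n+1))$. Then $Z_0=0$, $Z_d=X_{n+1}$, and
$Z_j$ is the merge of $Z_{j-1}$ and $Y_j$. Since $f(0)=1$,
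Lemma~\ref{lem:main} shows by induction that, for $1\leq j\leq d$,
\[
\E f(Z_j)\leq1\qquad\text{and}\qquad
1-\eps\,\E Z_j^2\geq(1-\eps\,\E Z_{j-1}^2)(1-\eps\theta^2x_n).
\]
Iterating, and applying Bernoulli's inequality with exponent $d/2$, we
get
\[
1-\eps x_{n+1}\geq(1-\eps\theta^2x_n)^d
\geq\big(1-\tfrac12\eps d\theta^2x_n\big)^2
\geq\big(1-\tfrac12\eps x_n\big)^2 .
\]
That is, $x_{n+1}\leq x_n-\eps x_n^2/4$ for every $n\geq0$. Hence
$x_n\to0$, and Lemma~\ref{lem:equiv} gives non-reconstruction. \qed

\section{Conclusion}

Both theorems come down to the sign of $\kappa^2-2=1/(\pi_1\pi_2)-6$.
When it is positive, a quadratic correction keeps the variance of an
unbiased estimator bounded slightly below the Kesten--Stigum bound.
When it is negative, weak observations cannot push the mean square of
the posterior variance above its initial value, and this makes the
second moment of the magnetization subadditive.

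We have not optimized $D(\pi)$. Like the theorems of~\cite{LN}, ours do
not cover the boundary $\pi_1\pi_2=1/6$, or small degrees when
$\pi_1\pi_2>1/6$.

\begin{thebibliography}{99}

\bibitem{BRZ} P.~M. Bleher, J.~Ruiz and V.~A. Zagrebnov, On the purity
of the limiting Gibbs state for the Ising model on the Bethe lattice,
\emph{J. Stat. Phys.} 79 (1995), 473--482.

\bibitem{BCMR} C.~Borgs, J.~Chayes, E.~Mossel and S.~Roch, The
Kesten--Stigum reconstruction bound is tight for roughly symmetric
binary channels, \emph{Proc. 47th IEEE FOCS} (2006), 518--530;
arXiv:math/0604366.

\bibitem{CLM} F.~Caltagirone, M.~Lelarge and L.~Miolane, Recovering
asymmetric communities in the stochastic block model, arXiv:1610.03680
(2016).

\bibitem{GWSV} D.~Guo, Y.~Wu, S.~Shamai and S.~Verd\'u, Estimation in
Gaussian noise: properties of the minimum mean-square error,
\emph{IEEE Trans. Inform. Theory} 57 (2011), 2371--2385.

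\bibitem{Ho} W.~Hoeffding, A class of statistics with asymptotically
normal distribution, \emph{Ann. Math. Statist.} 19 (1948), 293--325.

\bibitem{KS} H.~Kesten and B.~P. Stigum, Additional limit theorems for
indecomposable multidimensional Galton--Watson processes,
\emph{Ann. Math. Statist.} 37 (1966), 1463--1481.

\bibitem{LN} W.~Liu and N.~Ning, Reconstruction for the asymmetric
Ising model on regular trees, arXiv:1712.00395 (2017).

\bibitem{LN2} W.~Liu and N.~Ning, Large degree asymptotics and the
reconstruction threshold of the asymmetric binary channels,
arXiv:1812.06039 (2018).

\bibitem{Mo} E.~Mossel, Reconstruction on trees: beating the second
eigenvalue, \emph{Ann. Appl. Probab.} 11 (2001), 285--300.

\bibitem{MP} E.~Mossel and Y.~Peres, Information flow on trees,
\emph{Ann. Appl. Probab.} 13 (2003), 817--844.

\bibitem{MRS} E.~Mossel, S.~Roch and A.~Sly, Robust estimation of
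latent tree graphical models: inferring hidden states with inexact
parameters, arXiv:1109.4668 (2011).

\bibitem{Sly} A.~Sly, Reconstruction for the Potts model,
\emph{Ann. Probab.} 39 (2011), 1365--1406.

\end{thebibliography}

\end{document}
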